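# A Trichotomy for Lipschitzian Selections in Uniform Approximation by Local Classes

Claude

*Autonomous unpublished manuscript*

Let $K$ be a closed set of bounded continuous functions on a subset of $R^n$ without isolated points. Assume that $K$ is invariant under addition of constants and that membership in $K$ is a local property. Convexity is not assumed. We prove that the optimal Lipschitz constant for selecting best uniform approximations from $K$, on finite sets of bounded functions which have them, is $1$, $2$, or $\infty$. Each case is characterized by an order property of $K$, and in the last case no selection is uniformly continuous on bounded sets. If $K$ is closed under bounded pointwise limits, the same holds for selections defined on all bounded functions. For a convex, translation invariant constraint of this kind, the constant is finite on all small open sets exactly when the constraint is a degenerate elliptic system of inequalities of order at most two.

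## 1. INTRODUCTION

This article asks when a best uniform approximation under a local constraint can be chosen to depend stably on the data. Ubhaya [12] constructed best approximations from any class which is invariant under addition of constants and closed under pointwise suprema. He proved that for convex and quasi-convex functions his selection has Lipschitz constant at most $2$, and showed by examples on intervals that $2$ is optimal. This leaves open what happens without closure under suprema, and why the same constant occurs twice. We keep his first hypothesis and replace the second by a condition which, for local classes, is both necessary and sufficient.

Let $S\subset R^n$ be nonempty and without isolated points. Write $B$ for the bounded real functions on $S$ with the uniform norm, and $g\vee h$, $g\wedge h$ for the pointwise maximum and minimum. A nonempty set $K\subset B$ is a *local class* if it satisfies three conditions.

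(i) $K$ is invariant under addition of real constants.

(ii) $K$ is closed in $B$.

(iii) The members of $K$ are continuous, and $K$ contains every $u\in B$ which agrees near each point of $S$ with some member of $K$, the member depending on the point.

For $f\in B$, let $\Delta(f)$ be the distance from $f$ to $K$, and let $K_f$ be the set of best approximations. Put $B_0=\{f:K_f\neq\emptyset\}$. A *selection* on a subset of $B_0$ is a map $T$ with $T(f)\in K_f$. Let $C(K)\in[1,\infty]$ be the infimum of the numbers $C$ such that every finite subset of $B_0$ carries a selection with
$$\|T(f)-T(h)\|\le C\|f-h\|. \tag{1.1}$$
Call $K$ *pointwise closed* if it contains the pointwise limits of its bounded nets. In that case $B_0=B$, and a finite $C(K)$ is the constant of an optimal Lipschitzian selection operator on $B$ in the sense of [12].

We also use a much weaker notion. The class $K$ is *stable* if
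$$\inf\{\|u-v\|:u\in K_{f_j},\ v\in K_{h_j}\}\to0$$
whenever $f_j,h_j$ are bounded sequences in $B_0$ with $\|f_j-h_j\|\to0$. This holds if $C(K)<\infty$, or if some selection on $B_0$ is uniformly continuous on bounded sets.

A *splitting* of a pair $g,h\in K$ is a pair of functions $\alpha,\beta\ge0$ such that
$$\alpha+\beta=(g-h)^+,\qquad g-\alpha\in K,\qquad h+\beta\in K. \tag{1.2}$$
Thus, where $g>h$, the two functions can be moved toward each other until they meet, without leaving $K$. We say that $K$ has the *splitting property* if every pair has a splitting. Classes closed under maxima have it with $\alpha=0$, and classes closed under minima with $\beta=0$. A class closed under both is a *lattice*.

After the preliminaries of Section 2, we prove in Section 3 that, for every local class,
$$C(K)=\begin{cases}1&\text{if $K$ is a lattice,}\\ 2&\text{if $K$ has the splitting property and is not a lattice,}\\ \infty&\text{otherwise,}\end{cases}$$
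and that $K$ is not stable in the last case. In particular, stability alone implies $C(K)\le2$. In Section 4 we decide which case occurs, on small domains, for any system of linear differential inequalities with constant coefficients and no terms of order zero. It follows that on bounded domains the $k$-convex functions with $k\ge3$, the supermodular functions, and the harmonic functions have no uniformly continuous selection, even for continuous data. The same is true of the Diliberto–Straus subspace [6]. Section 5 gives a converse to Ubhaya's theorem: a convex, translation invariant local constraint which is stable on arbitrarily small domains must be closed under maxima or under minima.

Further sufficient conditions based on order structure were given by Ubhaya [11, 13, 14]. For subspaces, Lipschitzian selections were characterized in geometric terms by Deutsch, Li, and Park [4], and were used by Respess and Cheney [10] to obtain existence theorems. The failure of a global Lipschitz condition for polynomial approximation is classical; see Cline [3], and [1] for a survey of stability questions. Espínola [7] identified the subsets of a hyperconvex space having a nonexpansive selection as the weakly externally hyperconvex ones, and Miesch and Pavón [9] described the polyhedra with this property. The new points here are the necessity of (1.2), the passage from stability to the constant $2$, the gap between $1$ and $2$, and the resulting classification. Section 5 resembles the axiomatic derivation of second order equations by Alvarez, Guichard, Lions, and Morel [2]. There a comparison principle is an axiom, whereas here the order structure is deduced from stability.

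## 2. PRELIMINARIES

We first relate $C(K)$ to selections on the whole space.

**PROPOSITION 2.1.** *Let $K$ be pointwise closed. Then $B_0=B$. If a family of inequalities $\|T(f)-T(h)\|\le d(f,h)$ can be satisfied by a selection on every finite subset of $B$, it can be satisfied on $B$. If $C(K)<\infty$, some selection on $B$ satisfies* (1.1) *with $C=C(K)$.*

*Proof.* The intersection of $K$ with a closed ball is compact in the pointwise topology. Hence each $K_f$ is nonempty and compact, and so is $\prod_fK_f$. Each inequality defines a closed subset of this product, and these subsets have the finite intersection property. For the last statement, use the inequalities (1.1) with all $C>C(K)$. ∎

The next construction turns two-sided constraints into data. It is related to the reduction of bounded data to upper and lower envelopes in [5]. For $a\le b$ in $B$, write $[a,b]=\{u\in B:a\le u\le b\}$. Given $M\ge\|b-a\|/2$ and $\sigma:S\to[-1,1]$, define
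$$F=F(a,b)=\frac{1+\sigma}{2}(a+M)+\frac{1-\sigma}{2}(b-M). \tag{2.1}$$
A function in $[a,b]$ is within $M$ of both $a+M$ and $b-M$. Therefore
$$\|F-u\|\le M\qquad\text{for }u\in[a,b]. \tag{2.2}$$
Conversely, if $\|F-u\|\le M+t$ for a real number $t$, then
$$u\ge a-t\ \text{ where }\sigma=1,\qquad u\le b+t\ \text{ where }\sigma=-1. \tag{2.3}$$
For fixed $M$ and $\sigma$ we also have
$$\|F(a,b)-F(a',b')\|\le\max\{\|a-a'\|,\|b-b'\|\}. \tag{2.4}$$

Since $S$ has no isolated points, it contains two disjoint dense sequences. Let $\sigma_\infty$ be $1$ on the first sequence and $-1$ elsewhere. Let $\sigma_j:S\to[-1,1]$ be continuous and agree with $\sigma_\infty$ at the first $j$ terms of both sequences.

**PROPOSITION 2.2.** *Let $K$ be a local class. Suppose that $a,b$ are continuous, that $a=b$ at some point, and that $[a,b]$ meets $K$.*

(a) *If $\sigma=\sigma_\infty$, then $K_F=K\cap[a,b]$.*

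(b) *Suppose that $K$ is pointwise closed, $F_j$ is formed with $\sigma_j$, and $u_j\in K_{F_j}$. Then $(u_j)$ is bounded and its pointwise cluster points lie in $K\cap[a,b]$.*

*Proof.* By (2.2), $\Delta(F)\le M$ for every $\sigma$. Let $\sigma=\sigma_\infty$, $u\in K$, and $\|F-u\|\le M+t$. By (2.3) and continuity, $a-t\le u\le b+t$ on $S$. Evaluation at a point where $a=b$ gives $t\ge0$. Hence $\Delta(F)=M$, and (a) follows.

In (b) we have $\|F_j-u_j\|\le M$. A cluster point belongs to $K$, is at least $a$ on one dense sequence, and is at most $b$ on the other. Being continuous, it lies in $[a,b]$. ∎

## 3. APPROXIMATION BY LOCAL CLASSES

We begin with sufficiency, which needs neither locality nor continuity. Greatest minorants need not exist, so the selection is obtained by repeatedly correcting an arbitrary one.

**THEOREM 3.1.** *Let $K\subset B$ be nonempty, satisfy* (i) *and* (ii), *and have the splitting property. Then every finite subset of $B_0$ carries a selection with*
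$$\|T(f)-T(h)\|\le\|f-h\|+|\Delta(f)-\Delta(h)|\le2\|f-h\|. \tag{3.1}$$
*If $K$ is pointwise closed, there is such a selection on $B$.*

*Proof.* Let $f_1,\dots,f_m\in B_0$, and put
$$a_i=f_i-\Delta(f_i),\qquad b_i=f_i+\Delta(f_i),\qquad d_{ij}=\|f_i-f_j\|+|\Delta(f_i)-\Delta(f_j)|.$$
Then $K_{f_i}=K\cap[a_i,b_i]$. The numbers $d_{ij}$ satisfy the triangle inequality and bound both $\|a_i-a_j\|$ and $\|b_i-b_j\|$. Choose any $g_i\in K_{f_i}$ and define the functions
$$e_{ij}=g_i-g_j-d_{ij},\qquad i\ne j.$$
We must make all of them nonpositive.

Suppose that they are all at most $2\delta$, where $\delta>0$. Fix $i\neq j$, and let $\alpha,\beta$ split the pair $g_i$, $g_j+d_{ij}+\delta$. Thus $\alpha+\beta=(e_{ij}-\delta)^+\le\delta$. Replace $g_i$ by $g_i'=g_i-\alpha$ and $g_j$ by $g_j'=g_j+\beta$. Both new functions belong to $K$.

Nothing changes at a point where $e_{ij}\le\delta$. At any other point,
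$$g_i\ge g_i'\ge g_j+d_{ij}+\delta\ge a_i,\qquad g_j\le g_j'\le g_i-d_{ij}-\delta\le b_j.$$
So $g_i'$ and $g_j'$ are again best approximations. At such a point $e_{ij}'=\delta$ and $e_{ji}'<0$. For $k\ne i,j$, the functions $e_{ik}$ and $e_{kj}$ do not increase, while the triangle inequality gives
$$e_{ki}'\le g_k-g_j-d_{ij}-d_{ki}-\delta\le e_{kj}-\delta\le\delta,$$
$$e_{jk}'\le g_i-g_k-d_{ij}-d_{jk}-\delta\le e_{ik}-\delta\le\delta.$$
Consequently, $e_{ij}'\le\delta$ and $e_{kl}'\le\max\{e_{kl},\delta\}$ throughout $S$, for all $k\neq l$.

Perform this correction once for each ordered pair. Afterwards every $e_{kl}$ is at most $\delta$, and no $g_i$ has moved by more than $m^2\delta$. Repeat with $\delta/2,\delta/4,\dots$. The functions converge uniformly. By (ii), their limits are best approximations, and they satisfy (3.1). Proposition 2.1 gives the last statement. ∎

The convex and the quasi-convex functions on a convex set are pointwise closed and closed under maxima. Theorem 3.1 therefore recovers the Lipschitz bounds of [12]. The next theorem shows that for local classes its hypothesis cannot be weakened.

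**THEOREM 3.2.** *Let $K$ be a local class.*

(a) *If $K$ is a lattice, then $C(K)=1$.*

(b) *If $K$ has the splitting property and is not a lattice, then $C(K)=2$.*

(c) *If $K$ does not have the splitting property, then $K$ is not stable, and $C(K)=\infty$.*

*Suppose in addition that $K$ is pointwise closed. Then the constants in* (a) *and* (b) *are attained by selections on $B$, and remain optimal for selections defined only on the continuous functions in $B$. In case* (c), *no selection on those functions is uniformly continuous on bounded sets.*

*Proof.* *Step 1: a lattice has constant $1$.* We average two envelopes, as in isotone approximation (compare [11]). For $g,h\in K$,
$$(g+t)\wedge(h-t)=\frac{g+h}{2}-\Big|t-\frac{h-g}{2}\Big|.$$
Maxima over finite sets of real $t$ approximate $(g+h)/2$ uniformly. Thus $K$ contains midpoints.

Given $f_1,\dots,f_m\in B_0$ and $g_j\in K_{f_j}$, define members of $K$ by
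$$u_i=\min_j\{g_j+\Delta(f_j)+\|f_i-f_j\|\},\qquad v_i=\max_j\{g_j-\Delta(f_j)-\|f_i-f_j\|\}.$$
Then
$$f_i-2\Delta(f_i)\le v_i\le f_i\le u_i\le f_i+2\Delta(f_i).$$
Both $\|u_i-u_k\|$ and $\|v_i-v_k\|$ are at most $\|f_i-f_k\|$. Hence $T(f_i)=(u_i+v_i)/2$ is a selection with constant $1$. No smaller constant is possible, since selections fix the members of $K$.

In the next two steps we use the following notation. For $g,h\in K$ and $\varepsilon>0$, let
$$w=g-h,\qquad w_1=(w-\varepsilon)^+,\qquad w_2=(-w-\varepsilon)^+.$$
Then $|w-w_1+w_2|\le\varepsilon$. If $w$ has no zero, (iii) shows at once that $g\vee h$ and $g\wedge h$ belong to $K$.

*Step 2: stability implies the splitting property.* We first claim that, for $g,h\in K$ and $\eta>0$, there are $\alpha,\beta$ with
$$0\le\alpha,\beta\le w^+,\qquad g-\alpha,\ h+\beta\in K,\qquad\|\alpha+\beta-w^+\|\le\eta. \tag{3.2}$$
We may assume that $w$ has a zero. Consider the intervals
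$$[g-w_1,\ g+w_2]\qquad\text{and}\qquad[h-w_2,\ h+w_1]. \tag{3.3}$$
They contain $g$ and $h$, respectively, and have zero width where $|w|\le\varepsilon$. Their corresponding endpoints differ by $w-w_1+w_2$.

Apply (2.1) to both intervals with $M=\|w\|$ and $\sigma=\sigma_\infty$. The resulting data are bounded independently of $\varepsilon$, and differ by at most $\varepsilon$ by (2.4). If $\varepsilon$ is small, stability and Proposition 2.2(a) give $u,v\in K$, lying in the first and second interval respectively, with $\|u-v\|\le\eta$.

The function $g\wedge u$ equals $u$ on the open set $\{w>-\varepsilon\}$ and equals $g$ on the open set $\{w<\varepsilon\}$. By (iii), it belongs to $K$. On the same two sets $h\vee v$ equals $v$ and $h$, so it too belongs to $K$. Put
$$\alpha=g-g\wedge u,\qquad\beta=h\vee v-h. \tag{3.4}$$
Both functions lie between $0$ and $w_1$. Where $w>0$, their sum is $w+v-u$. This proves (3.2).

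Now apply (3.2) to the pair $g$, $h+\eta$. The resulting $\alpha,\beta$ vanish where $w\le\eta$, and satisfy $w-2\eta\le\alpha+\beta\le w$ elsewhere. Thus the members $g_1=g-\alpha$ and $h_1=h+\beta$ of $K$ satisfy
$$(g_1-h_1)^+=w^+-\alpha-\beta\le2\eta.$$
Iterate this construction, taking $\eta=2^{-j}$ at the $j$th stage. The successive functions $\alpha$ and $\beta$ form two uniformly convergent series. By (ii), their sums split $g,h$.

*Step 3: $C(K)<2$ implies that $K$ is a lattice.* Choose $C$ with $C(K)<C<2$. Since $K_h=\{h\}$ for $h\in K$,
$$\operatorname{dist}(h,K_f)\le C\|f-h\|,\qquad h\in K,\ f\in B_0. \tag{3.5}$$
Let $g,h\in K$, and again assume that $w$ has a zero. Put $E=\{|w|\le\varepsilon\}$ and
$$\gamma=\inf\{\|u-h\|:u\in K,\ u=g\text{ on }E\}.$$
Choose an admissible $u$ with $\|u-h\|\le\gamma+\varepsilon$. The continuous function $z=g-w_1+w_2$ equals $g$ on $E$ and satisfies $\|z-h\|\le\varepsilon$.

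Form $F=F(u\wedge z,u\vee z)$ with $M=\gamma/2+\varepsilon$ and $\sigma=\sigma_\infty$. By Proposition 2.2(a), $K_F$ is nonempty and all its members equal $g$ on $E$. By (2.2) applied to $z$, we have $\|F-h\|\le M+\varepsilon$. Thus (3.5) gives
$$\gamma\le C(\gamma/2+2\varepsilon),\qquad\text{that is,}\qquad\gamma\le\frac{4C\varepsilon}{2-C}.$$
Hence $\|u-h\|\to0$ as $\varepsilon\to0$.

The function equal to $u$ on $\{w>-\varepsilon\}$ and to $g$ on $\{w<\varepsilon\}$ is well defined and belongs to $K$. It is within $\|u-h\|$ of $g\wedge h$. So $g\wedge h\in K$ by (ii). Interchanging the two open sets gives $g\vee h\in K$.

*Step 4: conclusion.* Steps 1 and 2 prove (a) and (c). Step 3 and Theorem 3.1 prove (b). If $K$ is pointwise closed, Proposition 2.1 gives attainment.

Finally, let $K$ be pointwise closed and let $T$ be a selection on the continuous functions. In Steps 2 and 3, use $\sigma_j$ in place of $\sigma_\infty$, apply $T$, and pass to pointwise cluster points along a common subnet. The estimates (2.2) and (2.4) do not depend on $\sigma$, and upper bounds on norms survive pointwise limits. By Proposition 2.2(b), the cluster points lie in the required intervals. Hence uniform continuity of $T$ on bounded sets implies splitting, and a Lipschitz constant below $2$ implies that $K$ is a lattice. ∎

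We add four remarks.

1. Splitting is weaker than closure under maxima or minima. Consider the continuous functions on $[0,3]$ which are convex on $[0,1]$ and concave on $[2,3]$. This local class has neither closure property. A splitting is $\beta=\theta w^+$, $\alpha=(1-\theta)w^+$, where $\theta$ is continuous, $0\le\theta\le1$, and $\theta$ equals $1$ on $[0,1]$ and $0$ on $[2,3]$.

2. Let $K$ satisfy (i) and (ii) and consist of real analytic functions on a connected open set. Then $K$ is local. If two members have a nonconstant difference, $K$ is not stable. Indeed, after adding a constant, $w$ takes both signs. A splitting would vanish on $\{w<0\}$ and hence everywhere.

3. Condition (iii) cannot be omitted. For $S=[0,2]$ and $K=\{u\in B:2u(1)\le u(0)+u(2)\}$, we have $\Delta(f)=(2f(1)-f(0)-f(2))^+/4$. A best approximation must take the values $f(0)+\Delta(f)$, $f(1)-\Delta(f)$, $f(2)+\Delta(f)$ at $0,1,2$, and may equal $f$ elsewhere. This gives $C(K)=3/2$.

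4. Some hypothesis is needed to pass from finite sets to $B$ with the same constant. The lattice $C[-1,1]$ has no nonexpansive selection on $B$. Comparison with continuous functions within distance $1$ of $\operatorname{sgn}$ would force $T(\operatorname{sgn})\ge1$ for $s>0$ and $T(\operatorname{sgn})\le-1$ for $s<0$.

## 4. APPROXIMATION BY SOLUTIONS OF DIFFERENTIAL INEQUALITIES

Consider a finite or infinite system
$$P_i(\nabla)u\ge c_i,\qquad i\in I, \tag{4.1}$$
where the $c_i$ are real and the $P_i$ are real polynomials on $R^n$ with $P_i(0)=0$. Their degrees need not be bounded. A solution is a locally bounded measurable function satisfying (4.1) in the sense of distributions. We assume that a solution exists on some nonempty open set. For open $S$, let $K^\infty(S)$ be the set of solutions in $L^\infty(S)$, and $K(S)$ the set of bounded continuous solutions. When nonempty, $K(S)$ is a local class.

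The system may prescribe some directional derivatives, and those directions must be discarded. Let $G$ be the set of gradients at $0$ of smooth solutions near $0$. It is convex, and it is nonempty because translation and mollification preserve solutions. Let $V$ be the linear span of $G-G$, and $\pi$ the orthogonal projection onto $V$. All elements of $G$ have the same component $p_0$ in $V^\perp$. By mollification, every solution on a ball has the form
$$u(x)=p_0\cdot x+\tilde u(\pi x). \tag{4.2}$$
For such $u$, (4.1) is equivalent to a system for $\tilde u$ with polynomials $P_i|_V$. Its gradient set $\pi G$ has nonempty interior in $V$. If no $P_i$ has linear terms, then simply $V=R^n$.

We call (4.1) *elliptic* if every $P_i|_V$ has degree at most $2$, and their quadratic parts $Q_i$ are either all positive semidefinite or all negative semidefinite. Degeneracy is allowed. An elliptic system is *of first order* if all $Q_i$ vanish. For the potential theory of such constraints, see [8].

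**THEOREM 4.1.** *For each system* (4.1) *there is $\rho\in(0,\infty]$ such that the following hold for every nonempty open $S$ with $K(S)\ne\emptyset$.*

(a) *If the system is elliptic, its solutions are closed under maxima or under minima, and $K^\infty(S)$ has a selection on all of $L^\infty(S)$ with Lipschitz constant at most $2$. Moreover, $C(K(S))=1$ for a system of first order. For any other elliptic system, $C(K(S))=2$ when $\operatorname{diam}S<\rho$.*

(b) *If the system is not elliptic and $\operatorname{diam}S<\rho$, then $K(S)$ is not stable. Furthermore, let $H\subset K^\infty(S)$ contain the restrictions of all smooth solutions defined near $\bar S$. Then there are $\eta>0$, numbers $t_j>0$, and bounded sequences $f_j,h_j\in C(\bar S)$ with $\|f_j-h_j\|\to0$, such that $\|u-v\|\ge\eta$ whenever $u,v\in H$ and*
$$\|f_j-u\|\le\operatorname{dist}(f_j,H)+t_j,\qquad\|h_j-v\|\le\operatorname{dist}(h_j,H)+t_j.$$

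*One may take $\rho=\infty$ if the $P_i$ are homogeneous and either all $c_i$ vanish or all $P_i$ have the same degree.*

The proof rests on a local obstruction. In its statement, the functions $g-\alpha$ and $h+\beta$ of (1.2) are only required to be bounded measurable solutions.

**PROPOSITION 4.1.** *If* (4.1) *is not elliptic, there are smooth solutions $g,h$ on a ball $U$ about $0$ with the following property. For each open neighborhood $W\subset U$ of $0$, there is a constant $c$ such that $g+c,\,h$ has no splitting on $W$.*

*Proof.* By (4.2), we may assume $V=R^n$. Then $G-G$ is a neighborhood of $0$.

We first derive a consequence of splitting which holds for any system. Let $0\neq\xi\in G-G$. Choose smooth solutions $g,h$ near $0$ so that $w=g-h$ has $w(0)=0$ and $\nabla w(0)=\xi$. Suppose that $\alpha,\beta$ split this pair near $0$. Take linear coordinates $(t,y)$ with $t=\xi\cdot x$, and put
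$$\alpha_r(t,y)=r^{-3}\alpha(r^3t,r^2y),\qquad\beta_r(t,y)=r^{-3}\beta(r^3t,r^2y).$$
On bounded sets, $r^{-3}w(r^3t,r^2y)=t+O(r)$. So along a sequence $r\to0$, these functions have local weak-star limits $\alpha_0,\beta_0\ge0$ with $\alpha_0+\beta_0=t^+$.

Let $P_i$ have degree $k\ge2$ and leading homogeneous part $\hat P_i$. Near $0$,
$$P_i(\nabla)\alpha\le P_i(\nabla)g-c_i,\qquad P_i(\nabla)\beta\ge c_i-P_i(\nabla)h, \tag{4.3}$$
and the right sides are bounded. Rescale and multiply by $r^{3k-3}$. A derivative of $\alpha_r$ or $\beta_r$ of order $a$ in $t$ and $b$ in $y$ acquires the factor $r^{3k-3a-2b}$. This tends to zero unless $a=k$. Hence
$$\hat P_i(\xi)\,\partial_t^k\alpha_0\le0\le\hat P_i(\xi)\,\partial_t^k\beta_0. \tag{4.4}$$

We now distinguish three cases.

*Case 1: some $P_i$ has degree $k\ge3$.* Choose $\xi$ with $\hat P_i(\xi)\ne0$. By (4.4), $\partial_t^kt^+$ would be a difference of positive measures. It is a derivative of positive order of the Dirac mass in $t$, so this is impossible. Thus $c=0$ works.

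*Case 2: all degrees are at most $2$, and $Q_i(\xi)>0>Q_j(\xi)$ for some $i,j,\xi$.* Scale $\xi$ into $G-G$. Then (4.4) for $i$ gives $\partial_t^2\alpha_0\le0$, and for $j$ it gives $\partial_t^2\beta_0\le0$. This contradicts $\alpha_0+\beta_0=t^+$. Again $c=0$ works.

*Case 3: all degrees are at most $2$, and $Q_iQ_j\ge0$ for all $i,j$.* Nonzero semidefinite forms of opposite signs have a negative product somewhere. Since the system is not elliptic, one of the forms, say $Q$, must be indefinite.

We claim that $Q_i=\lambda_iQ$ with $\lambda_i\ge0$. If $Q(a)>0>Q(b)$, the polynomial $s\mapsto Q(a+sb)$ has two simple real zeros. Since $Q_iQ\ge0$, the polynomial $Q_i(a+sb)$ vanishes at both, and so is a multiple of the first. Hence $Q_i(a)/Q(a)=Q_i(b)/Q(b)$. As $a,b$ were arbitrary, the claim follows.

The system now reads $\lambda_iQ(\nabla)u+b_i\cdot\nabla u\ge c_i$. Put
$$\Lambda(p)=\sup\{(c_i-b_i\cdot p)/\lambda_i:\lambda_i>0\}.$$
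This convex function is finite on $G$. A smooth $u$ is a solution provided that $\nabla u\in G$ and $Q(\nabla)u\ge\Lambda(\nabla u)$. Fix an interior point $p$ of $G$. Then $\Lambda$ is continuous at $p$.

Since $Q$ is indefinite, there is a positive definite quadratic form $q$ with $Q(\nabla)q=0$. For some $\delta>0$, no functions $\alpha_0,\beta_0\ge0$ on $R^n$ satisfy
$$\alpha_0+\beta_0=(1-q)^+,\qquad Q(\nabla)\alpha_0\le2\delta,\qquad Q(\nabla)\beta_0\ge-2\delta. \tag{4.5}$$
Otherwise a weak-star limit would satisfy (4.5) with $\delta=0$. Then $Q(\nabla)\alpha_0$ would be a compactly supported measure of one sign and total mass zero, so it would vanish. The Fourier transform would give $\alpha_0=0$. Likewise $\beta_0=0$, which is absurd.

Choose a quadratic polynomial $h$ with $\nabla h(0)=p$ and $Q(\nabla)h=\Lambda(p)+\delta$, and let $g=h-q$. Both are solutions near $0$. Choose $i$ with $\lambda_i>0$ and $(c_i-b_i\cdot p)/\lambda_i>\Lambda(p)-\delta$. Near $0$, both $P_i(\nabla)g-c_i$ and $P_i(\nabla)h-c_i$ are then at most $2\delta\lambda_i$.

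Suppose that $g+r^2,\,h$ had a splitting $\alpha,\beta$ on $W$ for every small $r>0$. The functions $r^{-2}\alpha(rx)$ and $r^{-2}\beta(rx)$ would have sum $(1-q)^+$. Under this rescaling, the first order terms in (4.3) acquire a factor $r$. Weak-star limits as $r\to0$ would therefore satisfy (4.5). So $c=r^2$ works for some $r$. ∎

*Proof of Theorem 4.1.* (a) Suppose that all $Q_i$ are positive semidefinite. The other case follows by changing the sign of $u$. Closure under maxima comes from a standard computation. Let $g,h$ be smooth solutions and $w=g-h$, and let $\phi$ be smooth and convex with $0\le\phi'\le1$. Since $\nabla w\in V$,
$$P_i(\nabla)(h+\phi(w))=(1-\phi'(w))P_i(\nabla)h+\phi'(w)P_i(\nabla)g+\phi''(w)Q_i(\nabla w)\ge c_i.$$
Letting $\phi(t)\to t^+$ shows that $g\vee h$ is a solution. Mollification extends this to all solutions.

The selection is that of [12]. For $f\in L^\infty(S)$, let $\bar f$ be the essential supremum of the members of $K^\infty(S)$ below $f$. It is the limit almost everywhere of an increasing sequence of them, and so is a solution. For $u\in K^\infty(S)$ we have $u-\|f-u\|\le\bar f$. Hence $f-2\Delta(f)\le\bar f\le f$, where $\Delta$ now denotes distance to $K^\infty(S)$. Thus $\bar f+\Delta(f)$ is a best approximation. The map $f\mapsto\bar f$ preserves order and commutes with addition of constants, so it is nonexpansive. The selection therefore has constant at most $2$.

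For a system of first order, the solutions are closed under minima as well, and Theorem 3.2(a) applies. Otherwise, in the reduced variables, choose $\xi\in G-G$ with $Q_i(\xi)>0$, and take $g,h$ as in the derivation of (4.4). If $g\wedge h$ were a solution near $0$, then $\alpha=w^+$, $\beta=0$ would contradict (4.4). By translation invariance, $K(S)$ is not a lattice when $S$ is small. Theorem 3.2(b) applies.

(b) Let $\rho$ be the radius of the ball $U$ in Proposition 4.1. Translate $S$ so that $0\in S$. Then $\bar S\subset U$, and we obtain smooth solutions $g,h$ on $U$ with no splitting on $S$. Theorem 3.2(c) shows that $K(S)$ is not stable.

For the remaining statement we need a substitute for Proposition 2.2. Choose $P_i$ of degree $k\ge1$ and $\zeta$ with $\hat P_i(\zeta)\ne0$. Let $u_m$ be a bounded sequence in $K^\infty(S)$ with weak-star limit $u$. For every continuous $2\pi$-periodic $\chi$ with mean $\bar\chi$, we claim that
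$$\chi(m\zeta\cdot x)\,u_m\to\bar\chi\,u\quad\text{weak-star}. \tag{4.6}$$
It suffices to treat $\chi(s)=e^{\mathrm i ls}$ with $l$ a nonzero integer. Testing against cutoff functions shows that the positive measures $P_i(\nabla)u_m-c_i$ have locally bounded masses, uniformly in $m$. Hence, for each test function $\varphi$,
$$\int u_m\,P_i(-\nabla)\big(\varphi e^{\mathrm i lm\zeta\cdot x}\big)\,dx=O(1).$$
Dividing by $m^k$ gives $\int u_m\varphi e^{\mathrm i lm\zeta\cdot x}dx\to0$, which proves (4.6).

Let $\theta:R\to[-1,1]$ be continuous and $2\pi$-periodic, equal to $1$ on one interval and to $-1$ on another. Apply (2.1) to the intervals (3.3), with $M=\|w\|$ and $\sigma(x)=\theta(m\zeta\cdot x)$. This gives uniformly bounded functions $f_{\varepsilon,m},h_{\varepsilon,m}\in C(\bar S)$ which differ by at most $\varepsilon$. By (2.2), both are within $M$ of $H$. Define
$$\gamma(\varepsilon,m)=\inf\{\|u-v\|:u,v\in K^\infty(S),\ \|f_{\varepsilon,m}-u\|,\|h_{\varepsilon,m}-v\|\le M+1/m\},$$
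and let $\gamma(\varepsilon)=\liminf_m\gamma(\varepsilon,m)$.

Weak-star limits of nearly minimizing pairs are solutions $u,v$ with $\|u-v\|\le\gamma(\varepsilon)$. They lie in the intervals (3.3). To see this, multiply the inequalities (2.3) by $\chi(m\zeta\cdot x)$, where $\chi\ge0$ is nonzero and supported in $\{\theta=1\}$ or $\{\theta=-1\}$. Then apply (4.6) and the Riemann–Lebesgue lemma.

Being a solution is a local property. So (3.4) yields (3.2), for the class $K^\infty(S)$, with error $\gamma(\varepsilon)$. If $\inf_\varepsilon\gamma(\varepsilon)=0$, another weak-star limit would split $g,h$. Hence $\gamma(\varepsilon)\ge2\eta$ for some $\eta>0$ and all $\varepsilon$. Take $\varepsilon=1/j$, choose $m$ with $\gamma(\varepsilon,m)\ge\eta$, and put $t_j=1/m$.

Finally, in the homogeneous cases the map $u\mapsto\lambda^ku(\cdot/\lambda)$ preserves solutions for a suitable $k$ and all $\lambda>0$. The pairs $g,h$ used above can then be defined on arbitrarily large balls. ∎

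For each system in the next statement, $V=R^n$ and $\rho=\infty$.

**COROLLARY 4.1.** *Let $S$ be nonempty, bounded, and open, in the appropriate dimension.*

(a) *$C(K(S))=2$ for the locally convex, the locally separately convex, the subharmonic, and the plurisubharmonic functions.*

(b) *For each of the following constraints, no selection of best approximations on $C(\bar S)$ is uniformly continuous on bounded sets. The approximants may be taken either in $C(\bar S)$ or in $L^\infty(S)$.*

- *$u^{(k)}\ge0$, where $k\ge3$.*
- *$|u^{(k)}|\le1$, where $k\ge2$.*
- *$u_{xy}\ge0$.*
- *$u_{xy}=0$.*
- *$u_{xx}\ge0\ge u_{yy}$.*
- *$u$ is harmonic.*

On a rectangle, the constraint $u_{xy}=0$ defines the subspace of sums $\varphi(x)+\psi(y)$ studied in [6].

## 5. CONVEX TRANSLATION INVARIANT CONSTRAINTS

We now drop the assumption that the class is given by differential inequalities. A *convex constraint* assigns to each nonempty open $U\subset R^n$ a convex set $\mathcal K(U)$ of continuous functions on $U$, called its members. We require the following.

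- Some $\mathcal K(U)$ is nonempty.
- Restrictions of members to open subsets are members, and a function which is a member near each point is a member.
- Membership is preserved by translations, by addition of constants, and by locally uniform limits.

The bounded members on $S$, if there are any, form a local class $K(S)$.

**THEOREM 5.1.** *For a convex constraint, the following are equivalent.*

(a) *$K(S)$ is nonempty and stable for some open sets $S$ of arbitrarily small diameter.*

(b) *The members are exactly the continuous solutions of an elliptic system* (4.1).

(c) *Every $\mathcal K(U)$ is closed under maxima, or every $\mathcal K(U)$ is closed under minima.*

(d) *$C(K(S))\le2$ for every open $S$ with $K(S)\ne\emptyset$.*

*Proof.* Theorems 4.1 and 3.1 give (b) ⇒ (c) ⇒ (d), and (d) ⇒ (a) is immediate. Assume (a). It is enough to show that the members are the continuous solutions of some system (4.1), since Theorem 4.1(b) then forces that system to be elliptic.

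Mollifications of members are members, being limits of convex combinations of translates. By (a) and Theorem 3.2, every ball $U$ about $0$ contains a smaller concentric ball $W$ on which any two members of $\mathcal K(U)$ can be split.

Define $G$ and $V$ from the smooth members, as in Section 4. Members on balls have the form (4.2). By locality and translation invariance, the functions $\tilde u$ define a convex constraint on $V$, with the splitting property just stated. A system for that constraint, together with the equations $\partial_eu=p_0\cdot e$ for $e\in V^\perp$, gives a system for the original one. The case $V=\{0\}$ is trivial, so we may assume $V=R^n$.

*Step 1: differences of members produce all frequencies.* Choose smooth members $g_0,\dots,g_n$ on a ball $U$ about $0$ whose gradients at $0$ are affinely independent. Let $g$ be their mean and put
$$\Phi=\kappa\,(g_1-g_0,\dots,g_n-g_0).$$
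For small $\kappa>0$, convexity gives $g+e\cdot\Phi\in\mathcal K(U)$ for every unit vector $e$. Shrink $U$ so that $\Phi$ is a diffeomorphism onto its image. Take $W$ as above, and let $L=\sup_W|\Phi|$.

For a large constant $A$, let $Z$ be the uniform closure of
$$\{u-v:u,v\in\mathcal K(W),\ |u|,|v|\le A\}.$$
This set is convex and symmetric, and contains $1$. For $|s|\le L$, let $\alpha,\beta$ split the pair $g+e\cdot\Phi-s,\ g$ on $W$. Since $0\le\alpha,\beta\le2L$,
$$(e\cdot\Phi-s)^+=\big[(g+e\cdot\Phi)-(g+e\cdot\Phi-\alpha)\big]+\big[(g+\beta)-g\big]\in2Z.$$
For smooth $\psi$ and $|t|\le L$, Taylor's formula reads
$$\psi(t)=\psi(-L)+\psi'(-L)(t+L)^++\int_{-L}^L\psi''(s)(t-s)^+\,ds.$$
It follows that $\cos(\zeta\cdot\Phi)$ and $\sin(\zeta\cdot\Phi)$ belong to $A_1(1+|\zeta|)^2Z$, with $A_1$ independent of $\zeta$.

Put $N=n+3$. By Fourier inversion, if $\psi$ is smooth and supported in a fixed compact subset of $\Phi(U)$, then $\psi\circ\Phi\in A_2\|\psi\|_{C^N}Z$. Apply this to $\cos(\zeta\cdot\Phi^{-1})$ and $\sin(\zeta\cdot\Phi^{-1})$, multiplied by a fixed cutoff equal to $1$ on $\Phi(W)$. We obtain
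$$\cos(\zeta\cdot x),\ \sin(\zeta\cdot x)\in A_3(1+|\zeta|)^NZ,\qquad\zeta\in R^n. \tag{5.1}$$

Let $\Sigma$ consist of the pairs $(P,c)\ne(0,0)$ with $\deg P\le N$ such that $P(\nabla)u\ge c$ for all smooth members $u$. Necessarily $P(0)=0$. By mollification, every member solves the system $\Sigma$.

*Step 2: strict solutions are members.* Let $z$ be smooth, with $P(\nabla)z(0)>c$ for all $(P,c)\in\Sigma$. We show that $z$ is a member near $0$.

Suppose not, and let $U_r$ be the ball of radius $r$ about $0$. For small $r$, the Hahn–Banach theorem in $C(U_r)$ gives a signed measure $\mu_r$ with compact support in $U_r$ and a number $c_r$ such that
$$\mu_r(z)<c_r\le\mu_r(u),\qquad u\in\mathcal K(U_r). \tag{5.2}$$
Writing $\hat\mu_r$ for the Fourier transform, normalize so that
$$|c_r|+\sup_\zeta(1+|\zeta|)^{-N}|\hat\mu_r(\zeta)|=1. \tag{5.3}$$
Along a sequence $r\to0$, we have $c_r\to c$, and $\mu_r$ converges as a tempered distribution. The limit is supported at $0$. By (5.3), it has the form $\varphi\mapsto P(\nabla)\varphi(0)$ with $\deg P\le N$. By (5.2) and translation invariance, all smooth members satisfy $P(\nabla)u\ge c$, whereas $P(\nabla)z(0)\le c$. The hypothesis on $z$ forces $P=0$ and $c=0$.

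Fix a smooth $\chi\ge0$ with compact support in $W$ and integral $1$. The functions $\mu_r*\chi$ have supports in a fixed compact set, are uniformly bounded by (5.3), and tend to zero pointwise. Hence
$$\varepsilon_r:=A\|\mu_r*\chi\|_{L^1}+2|c_r|\to0.$$
Let $u\in\mathcal K(W)$ with $|u|\le A$. For small $r$, (5.2) gives $\mu_r(u(x+\cdot))\ge c_r$ on the support of $\chi$. Therefore
$$\int\chi(x)\,|\mu_r(u(x+\cdot))|\,dx\le\int\chi(x)\,\mu_r(u(x+\cdot))\,dx+2|c_r|\le\varepsilon_r.$$
For $u\in Z$, the left side is consequently at most $2\varepsilon_r$. Now (5.1) gives
$$|\hat\mu_r(\zeta)|\le4A_3\varepsilon_r(1+|\zeta|)^N.$$
Together with $c_r\to0$, this contradicts (5.3).

*Step 3: all solutions are members.* The Taylor polynomials of order $N$ at $0$ of smooth members form a convex set $J$. This set has nonempty interior. Otherwise some nonzero operator $P(\nabla)$ would take one constant value on all smooth members. It would then annihilate $Z$ in the sense of distributions, contrary to (5.1).

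Choose a smooth member $v$ whose Taylor polynomial at $0$ is interior to $J$. The same is true at all points of some ball about $0$. On that ball, $v$ satisfies every inequality of $\Sigma$ strictly.

Let $u$ be a smooth solution of $\Sigma$ near $0$. For $0<\tau<1$, the function $(1-\tau)u+\tau v$ is a strict solution on a ball independent of $\tau$. By Step 2, translation invariance, and locality, it is a member there. Letting $\tau\to0$ shows that $u$ is a member near $0$. Thus all smooth solutions are members. By mollification, so are all continuous solutions. ∎

We do not know whether (a) implies (c) when convexity is dropped. For nonconvex local classes, the criterion proved here is the splitting property of Theorem 3.2.

## REFERENCES

1. A. R. ALIMOV, K. S. RYUTIN, AND I. G. TSAR'KOV, Existence, uniqueness, and stability of best and near-best approximations, *Russian Math. Surveys* **78** (2023), 399–442.
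2. L. ALVAREZ, F. GUICHARD, P.-L. LIONS, AND J.-M. MOREL, Axioms and fundamental equations of image processing, *Arch. Rational Mech. Anal.* **123** (1993), 199–257.
3. A. K. CLINE, Lipschitz conditions on uniform approximation operators, *J. Approx. Theory* **8** (1973), 160–172.
4. F. DEUTSCH, W. LI, AND S.-H. PARK, Characterizations of continuous and Lipschitz continuous metric selections in normed linear spaces, *J. Approx. Theory* **58** (1989), 297–314.
5. J. B. DIAZ AND H. W. MCLAUGHLIN, Simultaneous approximation of a set of bounded real functions, *Math. Comp.* **23** (1969), 583–593.
6. S. P. DILIBERTO AND E. G. STRAUS, On the approximation of a function of several variables by the sum of functions of fewer variables, *Pacific J. Math.* **1** (1951), 195–210.
7. R. ESPÍNOLA, On selections of the metric projection and best proximity pairs in hyperconvex spaces, *Ann. Univ. Mariae Curie-Skłodowska Sect. A* **59** (2005), 9–17.
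8. F. R. HARVEY AND H. B. LAWSON, JR., The equivalence of viscosity and distributional subsolutions for convex subequations – a strong Bellman principle, arXiv:1301.4914.
9. B. MIESCH AND M. PAVÓN, Weakly externally hyperconvex subsets and hyperconvex gluings, arXiv:1507.07795.
10. J. R. RESPESS, JR., AND E. W. CHENEY, Best approximation problems in tensor-product spaces, *Pacific J. Math.* **102** (1982), 437–446.
11. V. A. UBHAYA, Lipschitz condition in minimum norm problems on bounded functions, *J. Approx. Theory* **45** (1985), 201–218.
12. V. A. UBHAYA, Uniform approximation by quasi-convex and convex functions, *J. Approx. Theory* **55** (1988), 326–336.
13. V. A. UBHAYA, Lipschitzian selections in approximation from nonconvex sets of bounded functions, *J. Approx. Theory* **56** (1989), 217–224.
14. V. A. UBHAYA, Lipschitzian selections in best approximation by continuous functions, *J. Approx. Theory* **61** (1990), 40–52.
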